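# Provable Few-Round Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based reinforcement learning (PbRL), an agent learns from human comparisons of trajectories. Reward-agnostic algorithms request all comparisons in one round, but they need a number of labels exponential in the reward range $r_{\max}$. The known ways around this cost keep the human in the training loop. We show that very few rounds are enough. For linear rewards under the Bradley–Terry–Luce model, in any MDP with a reward-free exploration oracle, we learn a reward model that reproduces the annotator's preference probabilities on the trajectories of all policies at once. Two rounds achieve this with quasi-polynomially many labels, and $O(\log r_{\max})$ rounds with polynomially many. For integer returns, $O(\log\log r_{\max})$ rounds suffice. Any adaptive PbRL algorithm can then be run against the learned model instead of the human. We also prove lower bounds for policy optimization in known deterministic MDPs with integer returns. Two rounds require $r_{\max}^{\Omega(\log r_{\max})}$ labels, which matches our algorithm, and a polynomial number of labels requires $\Omega(\log\log r_{\max}/\log\log\log r_{\max})$ rounds.

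## 1 Introduction

It is often easier for a person to compare two behaviors than to write down a reward function. Preference-based reinforcement learning (PbRL) trains an agent from such comparisons, and it is now standard in robotics and language modeling (Christiano et al., 2017; Ouyang et al., 2022). Human feedback has two costs. One is the number of labels. The other is the number of *rounds* in which training must stop and wait for annotators.

Existing theory makes one of these costs small at a time. Zhan et al. (2023) gave an experimental design, REGIME, that needs a single round. Its label complexity contains the curvature constant $\kappa=e^{\Theta(r_{\max})}$, where $r_{\max}$ bounds the return of a trajectory. With dense rewards this is exponential in the horizon, a drawback that they address by changing the type of feedback. Xie et al. (2024) asked whether the exponential factor can be avoided for language models. Chen et al. (2025) showed that it can, with an algorithm that updates its policy after every label. This leaves a basic question: *how many rounds of feedback are needed to obtain the benefit of a human in the loop?*

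We answer it by learning a *surrogate annotator*, a reward model whose preference probabilities are correct on essentially all trajectories that any policy can produce. Our main tool is experimental design for *polynomials* of the features. Comparisons are informative only between trajectories of similar return. There are few return levels, so labeling a set of trajectories collapses it into a few clusters, within which all reward differences are known. We prove that when the set is a design for polynomials of logarithmic degree, its collapse forces the whole trajectory space into quasi-polynomially many clusters.

Our results are the following.

- **Two rounds remove the exponential cost.** A surrogate annotator can be learned in two rounds with quasi-polynomially many labels, or in $O(\log r_{\max})$ rounds with polynomially many (Theorem 1). Hence every adaptive PbRL algorithm can be simulated in that many rounds, instance by instance (Corollary 1). With deterministic transitions, as in language models, the same bounds hold for finding a near-optimal policy (Corollary 2).
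- **Doubly logarithmically many rounds suffice for discrete returns.** If returns take $k$ separated values, then $2\lceil\log_2\log_2k\rceil$ rounds suffice, with polynomially many labels and trajectories (Theorem 2).
- **These bounds are tight for two rounds, and nearly tight for discrete returns.** In particular, no constant number of rounds achieves polynomial label complexity (Theorem 3).

The table shows the resulting bounds for policy optimization with deterministic transitions, when all other parameters are polynomial in $r=r_{\max}$.

| | Upper bound, real returns | Upper bound, integer returns | Lower bound, integer returns |
|---|---|---|---|
| Labels, 1 round | $e^{O(r)}$ (Zhan et al., 2023) | $e^{O(r)}$ | $\Omega(e^{r})$ |
| Labels, 2 rounds | $r^{O(\log r)}$ | $r^{O(\log r)}$ | $r^{\Omega(\log r)}$ |
| Labels, fixed $T\ge2$ rounds | $r^{O(1+(\log r)/T)}$ | $r^{O((\log r)^{1/\lfloor T/2\rfloor})}$ | $r^{\Omega((\log r)^{1/(T-1)}/T)}$ |
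| Rounds, $r^{O(1)}$ labels | $O(\log r)$ | $O(\log\log r)$ | $\Omega\big(\frac{\log\log r}{\log\log\log r}\big)$ |

The guarantees are statistical. We do not bound running time, and we have not optimized the degrees of the polynomials. For real-valued returns, the gap in the last row remains open.

### 1.1 Related Works

Pacchiano et al. (2021) and Chen et al. (2022) gave fully sequential algorithms for PbRL. Wang et al. (2023) reduced PbRL to reward-based RL with a number of queries polynomial in $\kappa$. The one-round framework of Zhan et al. (2023) was made computationally tractable by Schlaginhaufen et al. (2025), still with a factor $\kappa$. In bandits, $\kappa$ can be moved to lower-order terms, both sequentially (Ben Yahmed et al., 2026) and with few batches (Sawarni et al., 2024), but those terms remain exponential. Chen et al. (2025) remove $\kappa$ entirely with a sequential algorithm. Batched dueling bandits (Agarwal et al., 2022) pay polynomially in the number of arms, which here is the number of trajectories. To our knowledge, no subexponential label bound was known for general linear rewards with a constant, or even polylogarithmic, number of rounds.

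The closest work technically concerns linear functions queried through noiseless comparisons. Kane et al. (2017) introduced inference dimension, and Cohen-Addad et al. (2025) used it to optimize over an arbitrary feasible set. That approach takes a number of stages logarithmic in the size of the set, which for trajectories is polynomial in the dimension. For integer weights, Cohen-Addad et al. also learn the subspace spanned by ties, sequentially. Our sieve adapts the sampling argument of Clarkson (1995) and Kane et al., and Section 4 uses the subspace of ties. We also borrow the method of multiplicities (Dvir et al., 2013), the finite-degree Zariski closure (Nie and Wang, 2015), and round elimination (Miltersen et al., 1998).

## 2 Preliminaries

We use the model of Zhan et al. (2023), extended to several rounds of feedback.

### 2.1 MDPs with Linear Rewards

An episodic MDP has finite state and action spaces, whose sizes enter none of our bounds, a horizon $H$, transitions $P^*$, and rewards $r^*_h(s,a)\in[0,1]$. The return of a trajectory $\tau=(s_h,a_h)_{h=1}^H$ is $r^*(\tau)=\sum_hr^*_h(s_h,a_h)\le r_{\max}$, where $2\le r_{\max}\le H$. Rewards are never observed. We fix an arbitrary policy class $\Pi$ and write $\mathbb P_\pi$ for the law of the trajectory under $\pi$.

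**Assumption 1 (Linear rewards).** We have $r_h^*(s,a)=\langle\theta^*_h,\phi_h(s,a)\rangle$ for known features $\phi_h\in\mathbb R^d$, with $\|\phi_h\|_2\le R$ and $\|\theta_h^*\|_2\le B$.

**Notation.** Let $D=Hd$. After concatenating over $h$ and rescaling, $r^*(\tau)=\langle\theta^*,\phi(\tau)\rangle$, where
$$\|\phi(\tau)\|_2\le1,\qquad \theta^*\in\Theta:=\{\theta\in\mathbb R^D:\|\theta\|_2\le HBR\}.$$
We identify a trajectory with its feature vector and denote it by $x$, $y$ or $z$. Given $\epsilon,\delta\in(0,1)$, the size of the problem is
$$L:=2+Hd+HBR+1/\epsilon+1/\delta .$$
All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

### 2.2 Preference-Based Reinforcement Learning in Rounds

A *$T$-round algorithm* repeats the following two steps at most $T$ times.

- **Collection.** It interacts with the environment, without feedback.
- **Feedback.** It submits a list of pairs of collected trajectories, with repetitions allowed, and then receives all their labels.

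We write $N_{\rm hum}$ for the total number of labels and $N_{\rm tra}$ for the total number of trajectories.

**Assumption 2 (Bradley–Terry–Luce preferences).** Each query $(x,y)$ independently returns "$x$ is preferred" with probability $p_{\theta^*}(x,y)$, where $p_\theta(x,y):=\sigma(\langle\theta,x-y\rangle)$ and $\sigma(u)=1/(1+e^{-u})$.

Call a set $\mathcal C\subseteq\Theta$ *$\eta$-accurate on* a set $X$ of trajectories if $\theta^*\in\mathcal C$ and $|p_\theta(x,y)-p_{\theta^*}(x,y)|\le\eta$ for all $\theta\in\mathcal C$ and $x,y\in X$.

**Definition 1 (Surrogate annotator).** A pair $(\mathcal C,\mathcal G)$ is an *$\epsilon$-surrogate* if $\mathcal C$ is $\epsilon$-accurate on $\mathcal G$ and $\mathbb P_\pi(\mathcal G)\ge1-\epsilon$ for every $\pi\in\Pi$.

## 3 Algorithm: POLISH

We handle unknown transitions with the oracle of Zhan et al. (2023). It is available for tabular MDPs (Jin et al., 2020) and low-rank MDPs (Agarwal et al., 2020), and it uses no labels.

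**Definition 2 (Reward-free oracle).** Given $\epsilon'$ and $\delta'$, the oracle returns a model $\widehat P$. With probability at least $1-\delta'$, its initial distribution has $\ell_1$ error at most $\epsilon'$, and $\mathbb E_{\pi,P^*}\|\widehat P_h(\cdot|s_h,a_h)-P^*_h(\cdot|s_h,a_h)\|_1\le\epsilon'$ for all $h$ and $\pi\in\Pi$.

Throughout, $\alpha=\epsilon/(3T)$, $\epsilon'=\alpha/H$ and $\delta'=\delta/(4T)$. When the oracle succeeds, coupling the two models step by step gives
$$|\widehat{\mathbb P}_\pi(E)-\mathbb P_\pi(E)|\le\alpha\quad\text{for all }\pi\in\Pi\text{ and all sets }E\text{ of trajectories.}\tag{1}$$

### 3.1 Algorithm

The algorithm maintains a compact confidence set $\mathcal C$, initially $\Theta$, and aborts if it becomes empty. This set defines two seminorms,
$$w_{\mathcal C}(v)=\max_{\theta,\theta'\in\mathcal C}\langle\theta-\theta',v\rangle,\qquad \rho_{\mathcal C}(v)=\max_{\theta\in\mathcal C}|\langle\theta,v\rangle| .$$
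Thus $w_{\mathcal C}(x-y)$ is small when the reward difference is known, and $\rho_{\mathcal C}(x-y)$ is small when it is known to be near zero. The parameters are
$$k=\lfloor r_{\max}\rfloor+1,\qquad q=16\lceil\log_2k\rceil,\qquad \gamma=\frac{\epsilon}{128LD^2},\qquad\lambda=\frac{\gamma^{2q}}{16},$$
$$n_1=2(D+1)^q\log_2(2^q/\lambda),\qquad \eta_1=(\gamma/2)^{16}(16n_1)^{-8/q}.$$
Note that $n_1=L^{O(q)}$, whereas $1/\eta_1=L^{O(1)}$. There are three subroutines.

**Collect$(\mathcal G,\mathrm{cl})$.** The rule $\mathrm{cl}$ assigns to each pool $X$ the set of trajectories that it covers. Start with $X=\emptyset$. While some $\pi\in\Pi$ has $\widehat{\mathbb P}_\pi(\mathcal G\setminus\mathrm{cl}(X))>2\alpha$, run $\pi$ until it produces a trajectory in $\mathcal G\setminus\mathrm{cl}(X)$, and add that trajectory to $X$. Return $X$ and $\mathcal G\cap\mathrm{cl}(X)$.

**Compare$(X,\eta)$.** In one round, query each pair in $X$ exactly $\lceil2\eta^{-2}\ln(2|X|^2/\delta')\rceil$ times. Remove from $\mathcal C$ every $\theta$ for which some $p_\theta(x,y)$ is more than $\eta/2$ from its empirical frequency.

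**Sieve$(X,\eta)$.** Let $J=\lfloor T/2\rfloor-1$. If $J=0$, call Compare$(X,\eta)$ and stop. Otherwise set $U=X$ and $n=\lceil k(D+1)(|X|/\delta')^{1/J}\rceil$, and repeat the following $J$ times, or until $U$ is empty.

1. Draw a sample $A$ of $n$ independent uniform points of $U$, and call Compare$(A,\eta/(160D))$.
2. Delete from $U$ every point within $w_{\mathcal C}$-distance $\eta/8$ of $A$.

Finally, choose a maximal $X'\subseteq X$ whose pairwise $\rho_{\mathcal C}$-distances exceed $\eta/2$, and call Compare$(X',\eta/2)$.

> **Algorithm 1. POLISH: Polynomial Design for Simulating Humans**
>
> Obtain $\widehat P$ from the oracle. Let $\mathcal C=\Theta$, and let $\mathcal G_0$ be the set of all trajectories.
> 1. $(X_1,\mathcal G_1)\gets$ Collect$(\mathcal G_0,\mathrm{cl}_1)$. *(environment)*
> 2. Sieve$(X_1,\eta_1/20)$. *(human)*
> 3. $(X_2,\mathcal G_2)\gets$ Collect$(\mathcal G_1,\mathrm{cl}_2)$. *(environment)*
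> 4. Sieve$(X_2,\epsilon/2)$. *(human)*
>
> Return $(\mathcal C,\mathcal G_2)$.

**Step 1: Reward-agnostic design for polynomials.** Let $\psi(x)=(1,x)^{\otimes q}$, and define
$$\Sigma_X=\lambda I+\sum_{x\in X}\psi(x)\psi(x)^\top,\qquad\mathrm{cl}_1(X)=\{y:\psi(y)^\top\Sigma_X^{-1}\psi(y)\le1\}.$$
This is the elliptical criterion familiar from REGIME, applied to tensor powers of the features.

**Step 2: Collapsing the design.** After this step, all reward differences are known within each of $k$ clusters of $X_1$. Differences between clusters may remain unknown.

**Step 3: Collecting representatives.** With $\mathcal C$ as left by Step 2, let $\mathrm{cl}_2(X)$ be the set of trajectories within $\rho_{\mathcal C}$-distance $\epsilon/2$ of $X$.

**Step 4: Comparing representatives.** This step determines the preference probabilities on $X_2$, and therefore on $\mathcal G_2$.

### 3.2 Analysis

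**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $2\le T\le L$. Algorithm 1 uses at most $T$ rounds. With probability at least $1-\delta$ it returns an $\epsilon$-surrogate, and apart from the oracle call it uses*
$$N_{\rm hum}\le L^{O(1+(\log r_{\max})/T)},\qquad N_{\rm tra}\le L^{O(\log r_{\max})}.$$

So two rounds need $L^{O(\log r_{\max})}$ labels, and $O(\log r_{\max})$ rounds need $L^{O(1)}$ labels. Proofs for this section are in Appendix A.

The difficulty lies in Step 3, since a net of a $D$-dimensional set is ordinarily exponentially large. The following proposition shows that Step 2 has already prevented this.

**Proposition 1.** *Let $\mathcal C\subseteq\Theta$ be nonempty and compact, and let $X$ be a set of at most $n_1$ trajectories. If $X$ is a union of $k$ sets of $w_{\mathcal C}$-diameter at most $\eta_1$, then $\mathrm{cl}_1(X)$ is a union of $L^{O(q)}$ sets of $w_{\mathcal C}$-diameter at most $\epsilon/4$.*

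A surrogate can replace the human in any algorithm, whatever its objective.

**Corollary 1 (Simulation).** *Consider any fully adaptive algorithm that runs at most $N$ episodes with policies from $\Pi$ and requests at most $N$ labels on its own trajectories. Run Algorithm 1 with $\epsilon=\delta/N$. Then run the given algorithm with labels drawn from $p_{\widehat\theta}$, for any $\widehat\theta\in\mathcal C$. On every instance, its output is within total variation distance $3\delta$ of its output under human labels.*

With stochastic transitions, the adaptive algorithm is the right benchmark, because some instances are hard for any number of rounds. For example, choosing between a sure return $m$ and a fair lottery on $\{0,2m\pm1\}$ takes $e^{\Omega(m)}$ labels, since each label changes with the sign by at most $e^{1-m}$ in total variation. Corollary 1 says that whenever an adaptive algorithm succeeds with polynomially many samples, $O(\log r_{\max})$ rounds and polynomially many labels succeed too.

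With deterministic transitions there is no such obstacle, and no oracle is needed.

**Corollary 2 (Language models).** *Suppose the transitions are known and deterministic, the initial state (the prompt) has an unknown law, and the learner can restart from prompts it has sampled. For $2\le T\le L$, there is a $T$-round algorithm that uses $L^{O(1+(\log r_{\max})/T)}$ labels and returns a globally $\epsilon$-optimal policy with probability at least $1-\delta$. It only compares trajectories that share a prompt.*

## 4 POLISH with Discrete Returns

When ties can be recognized exactly, the collapse can be iterated. Each round then makes a design of higher degree affordable in the next.

**Assumption 3 (Discrete returns).** For known $k\ge3$ and $\Delta\in(0,1]$, returns take at most $k$ values, and distinct values differ by at least $\Delta$.

The values themselves need not be known. If rewards are multiples of $\Delta$, the assumption holds with $k=\lfloor r_{\max}/\Delta\rfloor+1$.

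### 4.1 Algorithm

For a subspace $W\subseteq\mathbb R^D$, let $\mathcal P_q(W)$ be the space of polynomials of degree at most $q$ in the linear forms that vanish on $W$. Define
$$\mathrm{cl}_{q,W}(X)=\{y:\ f(y)=0\text{ for every }f\in\mathcal P_q(W)\text{ that vanishes on }X\}.$$
In this section, let $J=\lfloor T/2\rfloor$, $m_0=\lceil\log_2k\rceil$, $a=\lceil m_0^{1/J}\rceil$ and $m_j=\lceil m_0/a^j\rceil$. The degrees are
$$q_j=a^j,\qquad q_{J+j}=\lceil m_jk^{1/m_j}\rceil\qquad(1\le j\le J).$$

> **Algorithm 2. POLISH-discrete**
>
> Initialize $\widehat P$, $\mathcal C$ and $\mathcal G_0$ as in Algorithm 1, and let $W_0=\{0\}$. For $t=1,\dots,2J$:
> 1. $(X_t,\mathcal G_t)\gets$ Collect$(\mathcal G_{t-1},\mathrm{cl}_{q_t,W_{t-1}})$. *(environment)*
> 2. Compare$(X_t,\min\{\epsilon,\Delta/20\})$. Declare a pair tied if its empirical frequency is within $\Delta/20$ of $1/2$. *(human)*
> 3. $W_t\gets W_{t-1}+\mathrm{span}\{x-y:x,y\in X_t\text{ tied}\}$ and $\mathcal C\gets\mathcal C\cap W_t^\perp$.
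>
> Return $(\mathcal C,\mathcal G_{2J})$.

### 4.2 Analysis

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $2\le T\le L$. Algorithm 2 uses at most $T$ rounds. With probability at least $1-\delta$ it returns an $\epsilon$-surrogate, and apart from the oracle call it uses*
$$N_{\rm hum},\ N_{\rm tra}\ \le\ (L/\Delta)^{O(1)}\,(Dk)^{O\left((\log_2k)^{1/\lfloor T/2\rfloor}\right)}.$$
*Corollaries 1 and 2 also hold with this algorithm and this bound.*

The proof is in Appendix B. For $T=2\lceil\log_2\log_2k\rceil$, both costs are polynomial. This number of rounds depends on neither the dimension nor the accuracy.

## 5 Lower Bounds

For an integer $r\ge2$, let $\mathfrak M(r)$ be the class of instances with known deterministic transitions, a fixed initial state, integer returns, $H=r_{\max}=r$, $R\le1$ and $d,B\le r^2$. Let $N_T(r)$ be the smallest label budget with which a $T$-round algorithm returns a $\frac14$-optimal policy with probability at least $\frac34$ on every such instance. Interaction with the environment is free.

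### 5.1 Construction

A trajectory is a word, and its return is the sum of the unknown weights of its letters. In the basic instance, one special word is better or worse by $1$ than the best ordinary word. The learner must locate that ordinary word before it can make the decisive comparison, so one round fails.

To force an additional round, we attach a hidden key to each position, and a letter counts only if its key is guessed. In the first round, few guesses are right. We add large weights, chosen as in a Sidon set, so that any two words with few right guesses are either exactly tied or far apart. The first round then says almost nothing about the inner instance. These weights add up to a constant when all keys are right, so the optimization problem is preserved.

### 5.2 Analysis

**Theorem 3.** *(a) $N_1(r)=\Omega(e^r)$.*

*(b) For all sufficiently large $r$ and all integers $T$ with $2\le T\le\frac{\ln\ln r}{2\ln\ln\ln r}$,*
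$$N_T(r)\ge r^{(\ln r)^{1/(T-1)}/(800T)}.$$

The proof is in Appendix C. Part (a) is elementary and serves as the baseline. Part (b) and Corollary 2 give
$$N_2(r)=r^{\Theta(\log r)}.$$
The exponent in (b) tends to infinity uniformly over the stated range of $T$. Together with Theorem 2, this shows that the number of rounds needed for polynomial label complexity on $\mathfrak M(r)$ is $\log\log r$, up to a factor $O(\log\log\log r)$.

## 6 Summary

The label cost of keeping humans out of the training loop falls from exponential with one round to quasi-polynomial with two. It becomes polynomial after logarithmically many rounds, and after doubly logarithmically many for discrete returns, which is nearly optimal. We do not know whether $O(\log\log r_{\max})$ rounds suffice for real-valued returns. It is also open whether the number of trajectories in Theorem 1 can be made polynomial along with the number of labels, and when the designs can be computed efficiently.

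## A Proofs in Section 3

### A.1 Proof of Theorem 1

Say that a call to Compare$(X,\eta)$ *succeeds* if all its empirical frequencies are within $\eta/2$ of their means. By Hoeffding's inequality, this has conditional probability at least $1-\delta'$ given the past. If $\theta^*\in\mathcal C$ before a successful call, then $\mathcal C$ is $\eta$-accurate on $X$ after it.

We use three lemmas, whose proofs are deferred to Appendices A.2 and A.3.

**Lemma 1.** *Suppose (1) holds and a call to Collect$(\mathcal G,\mathrm{cl})$ can make at most $n$ additions. Then its output satisfies $\mathbb P_\pi(\mathcal G\setminus\mathrm{cl}(X))\le3\alpha$ for all $\pi\in\Pi$. With probability at least $1-\delta'$, it uses at most $n/(\alpha\delta')$ trajectories.*

Define the *bin* of a trajectory $x$ to be $\lfloor r^*(x)\rfloor$. There are at most $k$ bins.

**Lemma 2.** *Let $\theta^*\in\mathcal C$.*

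*(a) If $\mathcal C$ is $\eta$-accurate on $X$ with $\eta\le1/10$, then $w_{\mathcal C}(x-y)\le20\eta$ for all $x,y\in X$ in the same bin.*

*(b) If $\mathcal C$ is $\eta$-accurate on $X$, then it is $(\eta+\beta)$-accurate on the set of trajectories within $\rho_{\mathcal C}$-distance $\beta$ of $X$.*

*(c) Suppose a set of trajectories is a union of $K$ sets of $w_{\mathcal C}$-diameter at most $\beta/2$. Then every subset whose pairwise $\rho_{\mathcal C}$-distances exceed $\beta$ has at most $K(2r_{\max}/\beta+1)$ elements.*

**Lemma 3.** *Let $\eta\le1$, and suppose $\theta^*\in\mathcal C$ when Sieve$(X,\eta)$ starts. The call uses at most $\lfloor T/2\rfloor$ rounds. Unless one of its calls to Compare fails, or a further event of probability at most $\delta'$ occurs, it makes $\mathcal C$ $\eta$-accurate on $X$ using $(L/\eta)^{O(1)}|X|^{O(1/T)}$ labels.*

The oracle, the calls to Compare, the two sieves and the two collections contribute at most $T+5\le4T$ failure events. Each has probability at most $\delta'$, so with probability at least $1-\delta$ none occurs. We assume this from now on. Note that both seminorms can only decrease as $\mathcal C$ shrinks.

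First we bound $n=|X_1|$. Each addition multiplies $\det\Sigma_X$ by $1+\psi(y)^\top\Sigma_X^{-1}\psi(y)>2$. Let $p=(D+1)^q$. Since $\|\psi\|_2^2\le2^q$, the AM–GM inequality for the eigenvalues gives
$$2^{n/p}\le1+(n/p)\,2^q/\lambda .$$
As $2^q/\lambda\ge16$, this forces $n/p\le2\log_2(2^q/\lambda)$. Hence $|X_1|\le n_1$.

After Step 2, Lemmas 3 and 2(a) show that each bin of $X_1$ has $w_{\mathcal C}$-diameter at most $\eta_1$. By Proposition 1, $\mathcal G_1$ is a union of $L^{O(q)}$ sets of $w_{\mathcal C}$-diameter at most $\epsilon/4$. The points added in Step 3 lie in $\mathcal G_1$, and their pairwise $\rho_{\mathcal C}$-distances exceed $\epsilon/2$. Lemma 2(c) therefore gives $|X_2|\le L^{O(q)}$.

After Step 4, $\mathcal C$ is $\epsilon/2$-accurate on $X_2$. By Lemma 2(b), it is $\epsilon$-accurate on $\mathcal G_2$. By Lemma 1, $\mathbb P_\pi(\mathcal G_2)\ge1-6\alpha\ge1-\epsilon$ for all $\pi\in\Pi$. Since $q=O(\log r_{\max})$, Lemmas 1 and 3 give the bounds on $N_{\rm tra}$ and $N_{\rm hum}$. ∎

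### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* The first claim follows from the stopping rule and (1). Also by (1), each rollout produces an addition with conditional probability greater than $\alpha$. The expected number of rollouts is thus at most $n/\alpha$, and Markov's inequality gives the second claim. ∎

*Lemma 2.* (a) We have $|\langle\theta^*,x-y\rangle|\le1$. The function $\sigma$ is increasing, and $\sigma'>1/10$ on $[-2,2]$. Hence $|\langle\theta-\theta^*,x-y\rangle|\le10\eta$ for every $\theta\in\mathcal C$.

(b) Since $\sigma$ is $\frac14$-Lipschitz, replacing two trajectories by their nearest points in $X$ changes each of $p_\theta$ and $p_{\theta^*}$ by at most $\beta/2$.

(c) Split each of the $K$ sets according to $\lfloor2r^*(x)/\beta\rfloor$. Since $\rho_{\mathcal C}(v)\le|\langle\theta^*,v\rangle|+w_{\mathcal C}(v)$, each part has $\rho_{\mathcal C}$-diameter at most $\beta$. It therefore contains at most one point of the subset. ∎

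### A.3 Proof of Lemma 3

If $J=0$, then $T\le3$ and the claim is immediate. Suppose $J\ge1$, so that $J\ge T/5$.

Say that $A$ *spans* $x$ if $x=\sum_{i=0}^jc_ia_i$, where $j\le D$, the points $a_i\in A$ lie in one bin, $\sum_ic_i=1$ and $|c_i|\le1$. This notion does not depend on the labels. If $A$ spans $x$ and all calls to Compare so far have succeeded, then Lemma 2(a) gives
$$w_{\mathcal C}(x-a_0)\le\sum_{i=1}^jw_{\mathcal C}(a_i-a_0)\le D\cdot\frac{20\eta}{160D}=\frac\eta8 ,$$
so $x$ is deleted.

Among any $n+1$ points, at most $k(D+1)$ fail to be spanned by the others. To see this, apply Lemma 7 to the vectors $(1,x)$ in each bin. By exchangeability, the expected fraction of $U$ that $A$ does not span is at most $k(D+1)/(n+1)$.

Let $U_j$ be the set $U$ after $j$ iterations, and let $E_j$ be the event that all calls to Compare in those iterations succeed. Iterating the last bound gives
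$$\mathbb E\big[|U_J|\mathbf 1_{E_J}\big]\le|X|\big(k(D+1)/n\big)^J\le\delta'.$$
So, outside the stated events, $U_J$ is empty. Then $X$ is a union of $nJ$ sets of $w_{\mathcal C}$-diameter at most $\eta/4$, and Lemma 2(c) gives $|X'|\le nJ(4r_{\max}/\eta+1)$.

By maximality, every point of $X$ is within $\rho_{\mathcal C}$-distance $\eta/2$ of $X'$. Lemma 2(b) shows that the last call makes $\mathcal C$ $\eta$-accurate on $X$. Each of the at most $J+1$ calls uses $(nL/\eta)^{O(1)}$ labels, and $n\le L^{O(1)}|X|^{1/J}$. ∎

### A.4 Proof of Proposition 1

Let $Y\subseteq\mathrm{cl}_1(X)$ be a maximal set whose pairwise $w_{\mathcal C}$-distances exceed $\epsilon/8$. It suffices to prove $|Y|\le L^{O(q)}$. We first show that a larger $Y$ realizes all sign patterns of $q$ affine functions. We then show that this contradicts the collapse of $X$.

**Finding the affine functions.** Apply Lemma 7 to $\mathcal C-\mathcal C$. We obtain at most $D$ vectors $u_i$, each of norm at most $2L$, such that for all $v$,
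$$\max_i|\langle u_i,v\rangle|\le w_{\mathcal C}(v)\le D\max_i|\langle u_i,v\rangle| .$$
Let $g=\epsilon/(8D)$. Any two points of $Y$ differ by more than $g$ in some coordinate $\langle u_i,\cdot\rangle$.

Shift the grid $g\mathbb Z$ uniformly at random. The probability that a given point has some coordinate within $g/(4D)$ of the grid is at most $1/2$. Fix a shift for which at least half of $Y$ has no such coordinate, and call this subset $Y'$.

Consider the functions $f(x)=(\langle u_i,x\rangle-b)/(4L)$, where $b$ ranges over the grid points in $[-2L,2L]$. Their number is $M\le D(4L/g+1)=L^{O(1)}$. Each such $f$ has three properties:

1. Its coefficient vector in $\mathbb R^{D+1}$ has norm at most $1$, and $|f|\le1$ on the unit ball.
2. It varies by at most $\eta_1$ on each of the $k$ clusters of $X$.
3. It satisfies $|f|\ge g/(16LD)=\gamma$ on $Y'$.

Distinct points of $Y'$ have distinct sign patterns under these functions. Suppose, for a contradiction, that $|Y|>2(M+1)^q$. By Lemma 8, there are functions $f_1,\dots,f_q$ in the family and points $y_\omega\in Y'$, indexed by $\omega\in\{\pm1\}^q$, such that $\omega_jf_j(y_\omega)\ge\gamma$ for all $j$.

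Define $F(x)\in\mathbb R^{2^q}$ by $F_I(x)=\prod_{j\in I}f_j(x)$ for $I\subseteq[q]$. Then
$$F_I(y_\omega)\prod_{j\in I}\omega_j\ge\gamma^q\qquad\text{for all }I\text{ and }\omega.\tag{2}$$

**On $X$, the map $F$ is close to a small subspace.** Choose a representative $z$ of each cluster. For $x$ in the cluster of $z$, write $\Delta_j=f_j(x)-f_j(z)$, so that $|\Delta_j|\le\eta_1$. Expanding the products gives
$$F(x)=\sum_{I'\subseteq[q]}\Big(\prod_{j\in I'}\Delta_j\Big)F^{z,I'},\qquad F^{z,I'}_I:=\mathbf 1\{I'\subseteq I\}\prod_{j\in I\setminus I'}f_j(z).$$
Each $F^{z,I'}$ has $\ell_\infty$ norm at most $1$. Let $\mathcal V$ be the span of the vectors $F^{z,I'}$ over all representatives $z$ and all $|I'|\le q/16$. Dropping the other terms shows that
$$\mathrm{dist}_\infty(F(x),\mathcal V)\le2^q\eta_1^{q/16}=\frac{\gamma^q}{4\sqrt{n_1}}\qquad(x\in X).\tag{3}$$
The binary entropy of $1/16$ is less than $0.34$, and $k\le2^{q/16}$. Hence
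$$\dim\mathcal V\le k\sum_{i\le q/16}\binom qi\le2^{q/16+0.34q}<2^{q/2}.\tag{4}$$

**The design transfers this to $\mathrm{cl}_1(X)$.** For $y\in\mathrm{cl}_1(X)$, set $v=\Sigma_X^{-1}\psi(y)$ and $c_x=\langle\psi(x),v\rangle$. Then
$$\psi(y)=\sum_{x\in X}c_x\psi(x)+\lambda v,\qquad\sum_{x\in X}c_x^2+\lambda\|v\|_2^2=\psi(y)^\top\Sigma_X^{-1}\psi(y)\le1 .$$
In particular, $\sum_x|c_x|\le\sqrt{n_1}$ and $\|\lambda v\|_2\le\sqrt\lambda=\gamma^q/4$.

Each $F_I$ is the inner product of $\psi$ with a tensor product of $q$ coefficient vectors, those of $f_j$ for $j\in I$ and of the constant $1$ otherwise. By property 1, this tensor has norm at most $1$. Together with (3), this gives
$$\mathrm{dist}_\infty(F(y),\mathcal V)\le\gamma^q/4+\gamma^q/4<\gamma^q .$$

Replace each $F(y_\omega)$ by a nearest point of $\mathcal V$. By (2), no entry changes sign. We obtain a $2^q\times2^q$ matrix with the sign pattern of the Hadamard matrix $(\prod_{j\in I}\omega_j)_{\omega,I}$. By (4), its rank is less than $2^{q/2}$, which contradicts Lemma 9. Therefore $|Y|\le2(M+1)^q=L^{O(q)}$. ∎

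### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Condition on $(\mathcal C,\mathcal G)$ being an $\epsilon$-surrogate, and couple the two runs. While they agree, each new trajectory falls outside $\mathcal G$ with probability at most $\epsilon$. Each label on a pair in $\mathcal G$ can be coupled to differ with probability at most $\epsilon$. The total variation distance is thus at most $\delta+2N\epsilon=3\delta$. ∎

*Corollary 2.* Let $\epsilon_0=\epsilon/(15+r_{\max})$. Fix a Euclidean $\epsilon_0$-net $\mathcal N$ of $\Theta$ with $|\mathcal N|\le(3L/\epsilon_0)^D$. For each $\theta\in\mathcal N$, fix a deterministic policy $\pi_\theta$ that is optimal for $\theta$ from every state.

Sample $m=\lceil\epsilon_0^{-1}\ln(2|\mathcal N|/\delta)\rceil$ prompts. Each defines a known MDP with a fixed initial state. Run Algorithm 1 on all of them in parallel, with accuracy $\epsilon_0$, confidence $\delta/(2m)$, and $\Pi$ the class of all deterministic policies. The size parameter of each run is $L^{O(1)}$. With probability at least $1-\delta/2$, all runs succeed.

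Every feasible trajectory from a sampled prompt has probability one under some policy, so it belongs to the set $\mathcal G$ of that run. The $m$ confidence sets all contain $\theta^*$. Choose $\widehat\theta$ in their intersection, let $\theta\in\mathcal N$ be within $\epsilon_0$ of it, and return $\pi_\theta$.

On a sampled prompt, let $x$ be the trajectory of $\pi_\theta$ and let $x^*$ be an optimal one. Then $\langle\widehat\theta,x^*-x\rangle\le2\epsilon_0$, so $p_{\theta^*}(x^*,x)\le\frac12+\frac32\epsilon_0$. Since $\sigma'>1/10$ on $[0,2]$, it follows that $r^*(x^*)-r^*(x)\le15\epsilon_0$.

Call a policy *bad* if it loses more than $15\epsilon_0$ on a set of prompts of probability greater than $\epsilon_0$. The probability that some bad $\pi_\theta$ loses at most $15\epsilon_0$ on every sampled prompt is at most $|\mathcal N|e^{-\epsilon_0m}\le\delta/2$. Outside this event, the returned policy has suboptimality at most $15\epsilon_0+\epsilon_0r_{\max}=\epsilon$. ∎

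## B Proof of Theorem 2

There are at most $2T+1$ failure events, each of probability at most $\delta'$: one for the oracle, and one for each call to Collect or Compare. Assume that none occurs. A pair with different returns has $|p_{\theta^*}-\frac12|\ge\Delta/10$, and all frequencies are accurate to $\Delta/40$. So ties are identified exactly, $\theta^*\perp W_t$, and $\theta^*$ stays in $\mathcal C$.

By Lemma 1, $\mathbb P_\pi(\mathcal G_t)\ge1-3t\alpha\ge1-\epsilon$ for all $t$ and $\pi\in\Pi$. In particular, $\mathcal G_t$ is nonempty.

Let $h_t(q)$ be the dimension of the space of restrictions of $\mathcal P_q(W_t)$ to $\mathcal G_t$. This is the Hilbert function of $\mathcal G_t$ modulo $W_t$, and it is nondecreasing in $q$. The following lemma describes one round.

**Lemma 4.** *For every $t\ge1$, we have $|X_t|\le h_{t-1}(q_t)$ and $h_t(q_t)\le k$.*

*Proof.* Consider the restrictions to $\mathcal G_{t-1}$ of the polynomials in $\mathcal P_{q_t}(W_{t-1})$ that vanish on the current pool. Each addition lowers the dimension of this space, which proves the first claim.

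For the second, note that $\mathcal P_{q_t}(W_t)\subseteq\mathcal P_{q_t}(W_{t-1})$. By the definition of $\mathcal G_t$, a polynomial in $\mathcal P_{q_t}(W_t)$ is therefore determined on $\mathcal G_t$ by its values on $X_t$. It takes equal values on tied points, and $X_t$ has at most $k$ classes of ties. ∎

**The first $J$ rounds.** A monomial of degree at most $aq$ is a product of $a$ monomials of degree at most $q$. Hence $h_t(aq)\le h_t(q)^a$. By Lemma 4,
$$|X_1|\le(D+1)^a,\qquad|X_t|\le h_{t-1}(q_{t-1})^a\le k^a\quad(2\le t\le J).$$

**The last $J$ rounds.** We claim that
$$k\le\binom{m_j+q_{J+j}}{m_j}\qquad(0\le j\le J).$$
For $j=0$, we have $q_J=a^J\ge m_0$, so the binomial coefficient is at least $2^{m_0}\ge k$. For $j\ge1$, it is at least $(q_{J+j}/m_j)^{m_j}\ge k$.

Lemma 4, monotonicity and Macaulay's theorem (Lemma 10) now give
$$h_{J+j}(q)\le\max\Big\{k,\binom{m_j+q}{m_j}\Big\}\qquad\text{for all }q.$$
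For $j\ge1$, we have $m_j\le m_{j-1}\le am_j$. Hence $1+q_{J+j}/m_{j-1}\le3k^{1/m_j}$, and
$$\binom{m_{j-1}+q_{J+j}}{m_{j-1}}\le\big(3e\,k^{1/m_j}\big)^{m_{j-1}}\le(3e)^{m_0}k^a=k^{O(a)}.$$
By Lemma 4, $|X_{J+j}|\le k^{O(a)}$.

Thus every pool has size $(Dk)^{O(a)}$, where $a=O((\log_2k)^{1/J})$. Lemma 1 and the definition of Compare give the bounds on $N_{\rm tra}$ and $N_{\rm hum}$.

**Accuracy.** Since $m_J=1$, the last degree is $q_{2J}=k$. Let $z_1,\dots,z_{k'}$, with $k'\le k$, represent the classes of ties in $X_{2J}$. Suppose some $y\in\mathcal G_{2J}$ has $y-z_i\notin W_{2J}$ for all $i$. Choose $u_i\perp W_{2J}$ with $\langle u_i,y-z_i\rangle\ne0$. The polynomial $\prod_i\langle u_i,\cdot-z_i\rangle$ lies in $\mathcal P_k(W_{2J-1})$ and vanishes on $X_{2J}$, but not at $y$. This contradicts $y\in\mathcal G_{2J}$.

Since $\mathcal C\subseteq W_{2J}^\perp$, every point of $\mathcal G_{2J}$ is therefore at $\rho_{\mathcal C}$-distance zero from $X_{2J}$. By Lemma 2(b), the output is an $\epsilon$-surrogate. The proofs in Appendix A.5 use only this property, so both corollaries carry over. ∎

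## C Proof of Theorem 3

Let $\mathcal W$ be a set of words over an alphabet $[M]$, and let $\theta\in\mathbb Z_{\ge0}^M$ assign weights to the letters. The weight of a word is the sum of the weights of its letters. Suppose that $M\le r^2$ and that all word lengths, letter weights and word weights are at most $r$.

These data define an instance in $\mathfrak M(r)$. The first action selects a word, and the state records it for the rest of the episode. At each of the $H=r$ steps, the feature is the word's vector of letter counts divided by $r$, and $\theta^*_h=\theta$. The return is then the weight of the word. Since weights are integers, a $\frac14$-optimal policy selects a word of maximum weight with probability at least $\frac34$.

We will use the inequality
$$\sigma(\Gamma+1)-\sigma(\Gamma-1)\le e^{1-\Gamma}.\tag{5}$$

### C.1 Part (a)

Let $m=r-1$. Draw $z\in[m]^m$ and $\xi\in\{\pm1\}$ uniformly and independently. The letter $(i,b)\in[m]^2$ has weight $\mathbf 1\{b=z_i\}$, and a further letter $\star$ has weight $m+\xi$. The words are $\star$ itself and, for each $y\in[m]^m$, the word $(1,y_1)\cdots(m,y_m)$. A $\frac14$-optimal policy reveals $\xi$.

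Only comparisons of $\star$ with some $y$ depend on $\xi$. Their reward difference is $\Gamma+\xi$, where $\Gamma$ is the Hamming distance from $y$ to $z$. In one round the queries are independent of $(z,\xi)$, so
$$\mathbb E\,e^{-\Gamma}=e^{-m}\big(1+(e-1)/m\big)^m\le e^{2-m}.$$
By (5), even if $z$ is revealed afterwards, $n$ labels identify $\xi$ with probability at most $\frac12+\frac n2e^{3-m}$. Hence $N_1(r)\ge e^{r-4}/2$. ∎

### C.2 Part (b)

An *$(M,s,V)$-game* consists of a set $\mathcal W\subseteq[M]^s$, in which some words are *starred*, and a distribution of $(\theta,\xi)\in\{0,\dots,V\}^M\times\{\pm1\}$. We require that all words of maximum weight are starred when $\xi=1$, and that none of them is starred when $\xi=-1$.

A player tries to guess $\xi$. It may compare any two *subwords*, that is, sequences obtained by deleting letters from words of $\mathcal W$. Labels follow Assumption 2, with weights as returns. This player is at least as powerful as a learner in the MDP. Let $\mathrm{adv}_T(n)$ be the best success probability with $T$ rounds and $n$ labels, minus $\frac12$.

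The next two lemmas are proved in Appendices C.3 and C.4.

**Lemma 5 (Base game).** *For integers $m\ge1$ and $g\ge2$, there is an $(m+3,\,mg^2,\,2mg^2)$-game with $\mathrm{adv}_1(n)\le2n(2/g)^m$.*

**Lemma 6 (Adding a round).** *Take an $(M,s,V)$-game and integers $q\ge0$ and $\beta,G\ge1$. Let $K=\binom{2M+q}q$. There is an $(M',s',V')$-game with*
$$s'=(q+2)s,\qquad M'=\beta s'^2M,\qquad V'=(q+4)K^2(sV+G),$$
*whose advantage satisfies, for all $T$ and $n$,*
$$\mathrm{adv}'_{T+1}(n)\le\mathrm{adv}_T(n)+2n\beta^{-(q+1)}+ne^{-G}.$$

**Parameters.** Let $\ell=\ln r$, and set
$$a=\frac{\ell^{1/(T-1)}}{20},\qquad\mu=\Big\lceil\frac{\ell}{20T}\Big\rceil,\qquad G=\lceil a\mu\rceil .$$
The restriction on $T$ gives $\ell^{1/(T-1)}\ge(\ln\ell)^2$. For large $r$ we therefore have, uniformly in $T$,
$$e^a\ge\ell,\qquad Ta\le\ell/10,\qquad5\le\mu\le\ell-4,\qquad G\le\ell^2 .$$

Game 1 is the base game with $m=\mu$ and $g=\lceil2e^a\rceil$. Write $(M_t,s_t,V_t)$ for the parameters of game $t$. For $t<T$, obtain game $t+1$ from game $t$ by Lemma 6, with
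$$(q_1,\beta_1)=(\mu,\lceil e^a\rceil),\qquad(q_t,\beta_t)=\big(\lfloor\mu/\ln M_t\rfloor,\lceil M_t^a\rceil\big)\quad(t\ge2).$$
In every case $\beta_t^{q_t+1}\ge e^{a\mu}$. So for $n\le e^{a\mu/2}$, game $T$ has
$$\mathrm{adv}_T(n)\le3Tne^{-a\mu}<1/4.\tag{6}$$
It remains to check that game $T$ fits in $\mathfrak M(r)$.

**Length.** We have $s_1\le9\ell e^{2a}\le e^{4a}$ and $q_t\le\mu$. Hence $s_t\le e^{4a}\ell^{t-1}$.

**Alphabet.** First, $M_2=\beta_1s_2^2M_1\le e^{2a}e^{10a}e^a=e^{13a}$. For $t\ge2$, we have $M_t\ge\max\{s_t^2,\ell\}$, so $s_{t+1}^2\le\ell^2s_t^2\le M_t^3$. Thus
$$M_{t+1}\le2M_t^{a+4}\le M_t^{13a}.$$
It follows that $\ln M_T\le(13a)^{T-1}\le\ell$.

**Weights.** Write $K_t$ for the value of $K$ at step $t$. Then $K_1\le2^{3\mu+6}\le e^{3\mu}$, and $K_t\le(2M_t+1)^{q_t}\le e^{3\mu}$ for $t\ge2$. Consequently
$$V_{t+1}\le\ell e^{6\mu}\cdot2\ell^2s_tV_t\le e^{6\mu+4a}\ell^{T+3}V_t .$$
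Since $V_1=2s_1$, for large $r$ we get
$$\ln(s_TV_T)\le6T\mu+6Ta+T(T+4)\ln\ell\le0.9\,\ell+O(\ln^3\ell)\le\ell .$$

So every realization of game $T$ gives an instance in $\mathfrak M(r)$, and all these instances have the same transitions and features. A $\frac14$-optimal policy reveals $\xi$. By (6),
$$\ln N_T(r)\ge\frac{a\mu}2\ge\frac{\ell^{1+1/(T-1)}}{800T}.\qquad∎$$

### C.3 Proof of Lemma 5

Let $Q=mg^2$. Draw $z\in\{0,\dots,g-1\}^m$ and $\xi\in\{\pm1\}$ uniformly and independently. The letters and their weights are as follows.

| Letter | $i\in[m]$ | $+$ | $\star$ | blank |
|---|---|---|---|---|
| Weight | $2z_i$ | $1$ | $Q+\lVert z\rVert_2^2+\xi$ | $0$ |

For each $y\in\{0,\dots,g-1\}^m$, form the word with $y_i$ copies of each letter $i$ and $Q-\|y\|_2^2$ copies of $+$. Its length is at most $Q$, and its weight is
$$Q+\|z\|_2^2-\|y-z\|_2^2 .$$
The only starred word is $\star$. Pad all words with blanks to length $Q$. The best unstarred word has weight $Q+\|z\|_2^2$, so this is an $(m+3,Q,2Q)$-game.

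A query depends on $\xi$ only if exactly one of its two subwords contains $\star$. Weights are nonnegative, so the other subword weighs at most as much as some word $y$ that is determined by the query. The reward difference is thus $\Gamma+\xi$, where $\Gamma\ge\|y-z\|_2^2$ does not depend on $\xi$. In one round, $y$ is independent of $z$, and therefore
$$\mathbb E\,e^{-\Gamma}\le\Big(\frac1g\sum_{j\in\mathbb Z}e^{-j^2}\Big)^m\le(2/g)^m .$$
Summing (5) over the queries, as in part (a), gives $\mathrm{adv}_1(n)\le\frac e2n(2/g)^m$. ∎

### C.4 Proof of Lemma 6

**Separating weights.** For $\zeta\in[K^2]^M$ and $u,v\in\mathbb Z_{\ge0}^M$, define the integer
$$\chi(u,v)=(K^2+1)(\|u\|_1+\|v\|_1)+\langle\zeta,(q+1)u-v\rangle .$$
There are $K$ pairs $(u,v)$ with $\|u\|_1+\|v\|_1\le q$. They have distinct vectors $(q+1)u-v$, because $0\le v_i\le q$. For uniformly random $\zeta$, two of them have the same value of $\chi$ with probability at most $1/K^2$. By a union bound, we can fix $\zeta$ so that $\chi$ is injective on these pairs.

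**The new game.** Replace each position of an old word by $q+2$ positions that carry the same old letter. The first is a *main* position and the other $q+1$ are *counter* positions. At each new position $j\in[s']$, attach an arbitrary guess $b\in[\beta s']$. The new letters are the triples $(j,i,b)$, where $i$ is an old letter, so there are $\beta s'^2M$ of them. A new word is starred if its old word is.

Draw $(\theta,\xi)$ from the old game, and independently draw uniform keys $b_1^*,\dots,b^*_{s'}\in[\beta s']$. Call the letter $(j,i,b)$ *active* if $b=b_j^*$. Let $\Lambda=sV+G$. The weight of $(j,i,b)$ is
$$\begin{cases}\Lambda\big(K^2+1+(q+1)\zeta_i\big)+\theta_i&\text{if it is active and }j\text{ is a main position},\\ \Lambda\big(K^2+1-\zeta_i\big)&\text{if it is active and }j\text{ is a counter position},\\0&\text{if it is inactive.}\end{cases}$$
Active letters have weights in $[1,V']$.

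For a new subword, let $u$ and $v$ count its active main and counter letters according to their old letter. Its weight is
$$\Lambda\chi(u,v)+\langle\theta,u\rangle.\tag{7}$$
Here $u$ is the count vector of an old subword, so $0\le\langle\theta,u\rangle\le sV$.

In a word of maximum weight, all letters are active. For such words $v=(q+1)u$, so $\chi(u,v)=(K^2+1)s'$ is a constant. The new words of maximum weight therefore come from old words of maximum weight, and we have defined a valid game.

**Eliminating the first round.** Given a $(T+1)$-round player for the new game, we build a $T$-round player for the old game. It draws the keys itself and answers each query of the given player as follows.

1. If the two subwords have different values of $\chi$, it prefers the one with the larger value.
2. If they have equal values and the query is in the first round, it flips a fair coin.
3. If they have equal values and the query is in a later round, it submits the two corresponding old subwords to the old game and forwards the label.

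At the end it outputs the given player's guess. It uses at most $T$ rounds and $n$ labels.

Couple this simulation with a true run of the new game. By (7), answers of type 3 have exactly the right law. For an answer of type 1, the true reward difference is at least $\Lambda-sV=G$ in the chosen direction, so the true label differs with probability at most $e^{-G}$.

An answer of type 2 has the right law whenever both subwords have at most $q$ active letters. Indeed, injectivity of $\chi$ then gives them the same $(u,v)$, and hence the same weight. The first-round subwords, of which there are at most $2n$, are independent of the keys. Each has more than $q$ active letters with probability at most
$$\binom{s'}{q+1}(\beta s')^{-(q+1)}\le\beta^{-(q+1)}.$$
The two runs therefore differ with probability at most $2n\beta^{-(q+1)}+ne^{-G}$. ∎

## D Auxiliary Lemmas

**Lemma 7 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** *Every compact subset of $\mathbb R^n$ contains at most $n$ points such that each of its elements is a linear combination of them with coefficients in $[-1,1]$.*

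**Lemma 8 (Sauer–Shelah; Sauer, 1972).** *If a subset of $\{\pm1\}^M$ has more than $\sum_{i<q}\binom Mi$ elements, and in particular if it has more than $(M+1)^q$, then its projection to some $q$ coordinates is all of $\{\pm1\}^q$.*

**Lemma 9 (Forster, 2002).** *A real matrix whose entries are nonzero and have the signs of an $n\times n$ Hadamard matrix has rank at least $\sqrt n$.*

**Lemma 10 (Macaulay; see Bruns and Herzog, 1998, Theorem 4.2.10).** *Let $Y$ be a nonempty subset of a finite-dimensional real vector space. Let $h(q)$ be the dimension of the space of restrictions to $Y$ of polynomials of degree at most $q$. If $h(\bar q)\le\binom{m+\bar q}m$ for integers $m,\bar q\ge1$, then $h(q)\le\binom{m+q}m$ for all $q\ge\bar q$.*

Lemma 10 is the usual bound $h(q+1)\le h(q)^{\langle q\rangle}$ for the homogeneous coordinate ring of $Y$, iterated using the monotonicity of $n\mapsto n^{\langle q\rangle}$ and the identity $\binom{m+q}q^{\langle q\rangle}=\binom{m+q+1}{q+1}$.
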